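# The Exact Polynomial-Time Threshold for Certifying Retraining Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tightly a polynomial-time algorithm can certify the worst-case retraining regret of a ridge predictor on an interval-valued table. Fix the number $k$ of uncertain cells per row and a bound $\rho$ on the leverage of the uncertain rows. Our main theorem identifies a threshold $\Gamma_k(\rho)$ through a Gaussian comparison formula. A semidefinite program attains every approximation factor above it, and a search over random planes supplies a matching completed table. Every factor below it is NP-hard. The threshold has order $1+\rho$, uniformly in $k$. At arbitrarily small leverage it exceeds $1.76$ for one uncertain cell per row and $2.2$ for large $k$, so the classical factor $\pi/2$ is unattainable. The row-edge coupling certificate of Li (2026) is within a factor $1+\rho$ of the threshold. Unless P = NP, it is therefore optimal among polynomial-time certificates as the leverage vanishes.

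## 1 Introduction

A practitioner with coarse training measurements can keep a model once an upper bound on its worst retraining gain falls below a tolerance. Slack in that bound leads to unnecessary measurements.

Li (2026) develops such bounds for ridge regression. His subspace certificates carry additive errors that are small under residual conditions. When these errors are too large, his method turns to semidefinite bounds, including a row-edge coupling certificate, and then subdivides the domain. These later bounds are valid on every table, but they come without an approximation guarantee.

We ask how much slack every efficient certificate must have. Our relaxation lets each uncertain row see its own random retraining displacement, provided that all rows agree on its mean and covariance. We round by replacing these laws with a single Gaussian. The main construction shows that the resulting loss is unavoidable: any one table on which rounding loses can be lifted to an NP-hard family with the same loss, the same uncertain rows and the same leverage bound.

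Matching a relaxation with a hardness reduction follows Raghavendra (2008), and we start from the hard subspaces of Guruswami et al. (2016) and Briët et al. (2017). We add a lifting that handles nonconvex row gains, a completion-dependent Gram matrix and independent cell intervals (Section 7).

## 2 Regret and Row Leverage

A table consists of row boxes $B_i\subset\mathbb R^p$, responses $y_i$, weights $w_i>0$, a penalty $\lambda>0$ and a candidate $\beta$, all rational. A completion $X$ picks $x_i\in B_i$ in each row. As in Li (2026), put
$$
J_X(\theta)=\sum_iw_i(x_i^\top\theta-y_i)^2+\lambda\|\theta\|^2,\qquad h_\beta(X)=J_X(\beta)-\min_\theta J_X(\theta),\qquad H^*=\max_Xh_\beta(X).
$$
The ridge term and the fully observed rows $\mathcal A$ form the *anchor*
$$
G=\lambda I+\sum_{i\in\mathcal A}w_ix_ix_i^\top,\qquad a=G\beta-\sum_{i\in\mathcal A}w_iy_ix_i,\qquad q_0(v)=2a^\top v-v^\top Gv.
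$$
From now on $i$ ranges over the uncertain rows, of which there is at least one. With $r_i(x)=x^\top\beta-y_i$, define
$$
q_i(x;v)=w_i\big[r_i(x)^2-(r_i(x)-x^\top v)^2\big],\qquad \phi_i(v)=\max_{x\in B_i}q_i(x;v).
$$
Substituting $\theta=\beta-v$ gives
$$
H^*=\max_vF(v),\qquad F=q_0+\sum_i\phi_i .
$$
Each $\phi_i$ is continuous and grows at most quadratically. For every $v$, its defining maximum is attained on an edge of $B_i$ (Li, 2026, proof of Theorem 4.1). Write $\mathcal E=\sum_iw_i\max_{B_i}r_i^2$ and $C=\mathcal E+a^\top G^{-1}a$. For arbitrary vectors $v$ and $v_i$,
$$
q_0(v)+\sum_i\phi_i(v_i)\le C-\|v-G^{-1}a\|_G^2. \tag{1}
$$

**Leverage.** The *leverage* of a table is the infimum of the numbers $\rho_0$ for which some matrices $Y_i$ satisfy
$$
Y_i\succeq w_ixx^\top\quad(x\in B_i),\qquad \sum_iY_i\preceq\rho_0G. \tag{2}
$$
It lies between $\rho_*=\max_X\lambda_{\max}(G^{-1}\sum_iw_ix_ix_i^\top)$ and $(k+1)\rho_*$ when each row has at most $k$ uncertain cells. For the upper estimate, take $Y_i$ to be $k+1$ times the average of $w_ixx^\top$ over the vertices of $B_i$ and apply Cauchy–Schwarz.

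Let $\mathcal C_k(\rho)$ be the class of tables with at most $k$ uncertain cells per row and leverage below $\rho$. The numbers of rows and features are unrestricted.

## 3 The Certification Threshold

A *moment solution* $\mathcal V=(V_i)$ assigns a finitely supported random vector in $\mathbb R^p$ to each uncertain row. All $V_i$ have the same mean $m$ and covariance $\Sigma$. With $\zeta\sim N(0,\Sigma)$, its value and Gaussian value are
$$
\operatorname{val}(\mathcal V)=q_0(m)-\operatorname{tr}(G\Sigma)+\sum_i\mathbb E\phi_i(V_i),\qquad
\operatorname{gauss}(m,\Sigma)=\max_{t,s\in\mathbb R}\mathbb EF(tm+s\zeta).
$$
Put $U^*=\sup_{\mathcal V}\operatorname{val}(\mathcal V)$. Constant vectors are moment solutions, so $0\le\operatorname{gauss}\le H^*\le U^*$.

Define $\Gamma_k(\rho)$ as the least constant such that
$$
\operatorname{val}(\mathcal V)\le\Gamma_k(\rho)\operatorname{gauss}(m,\Sigma) \tag{3}
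$$
for every table in $\mathcal C_k(\rho)$ and every moment solution.

**Theorem 3.1 (Exact threshold).** Fix $k\ge1$, $\rho>0$ and $\gamma\ge1$. Consider the task of returning, on $\mathcal C_k(\rho)$, a number $U$ with $H^*\le U\le\gamma H^*$.

1. If $\gamma<\Gamma_k(\rho)$, the task is NP-hard.
2. If $\gamma>\Gamma_k(\rho)$, it is solvable in deterministic polynomial time. Given Gaussian samples, a polynomial-time search over planes also finds, with probability at least $1/2$, a completion $X$ with $U\le\gamma h_\beta(X)$.

**Theorem 3.2 (Size of the threshold).** For all $k\ge1$ and $\rho>0$,
$$
\max\{1.76,\ \rho/23\}<\Gamma_k(\rho)\le\min\{k+3,\ 41\}\,(1+\rho).
$$
Moreover, $\Gamma_1(\rho)\le(1+8/\pi)(1+\rho)$. For all sufficiently large $k$, we have $\Gamma_k(\rho)>2.2$ at every $\rho>0$.

We next apply these results to Li's row-edge certificate, with reference $\beta$ and exact whitening of the anchor. Let $n$ count the uncertain rows and put $g_i(x)=w_ir_i(x)x+a/n$. The optimized certificate is
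$$
U_{\rm edge}=\inf\sum_i\ \max_{x\text{ on an edge of }B_i}R_i(g_i(x)).
$$
The infimum runs over quadratic polynomials $R_i$ with $\sum_iR_i(\eta_i)\ge\|\sum_i\eta_i\|_{G^{-1}}^2$ for all $\eta_i\in\mathbb R^p$. Li proves $H^*\le U_{\rm edge}$.

**Corollary 3.3 (Row-edge optimality).** On $\mathcal C_k(\rho)$,
$$
U_{\rm edge}\le(1+\rho)\min\{\Gamma_k(\rho),\ k+3,\ 41\}\,H^*.
$$
Unless P = NP, no polynomial-time certificate improves its worst-case ratio by more than a factor $1+\rho$.

Sections 4 and 5 prove the two parts of Theorem 3.1. Section 6 proves Theorem 3.2, and Appendix C proves the corollary.

## 4 Lifting One Gap to Hard Tables

**Theorem 4.1 (Row-preserving lifting).** Fix a table $\mathcal T\in\mathcal C_k(\rho)$, a moment solution, and numbers with
$$
\operatorname{gauss}(m,\Sigma)<\tau_0<\tau_1<\operatorname{val}(\mathcal V).
$$
For tables $\mathcal T'\in\mathcal C_k(\rho)$, it is NP-hard to distinguish $H^*(\mathcal T')\ge\tau_1$ from $H^*(\mathcal T')\le\tau_0$.

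Each uncertain row of $\mathcal T'$ is a copy of an uncertain row of $\mathcal T$, placed on its own block of columns with candidate $\beta$. The copies of row $i$ have total weight $w_i$.

We use the following published result. Expectations over $\omega\in\Omega$ are uniform.

**Lemma 4.2 (Hard subspaces; Briët et al., 2017).** For every $\eta\in(0,1)$ there is an integer $R$ for which the following problem is NP-hard. Given a finite set $\Omega$ and a rational subspace $\mathcal L\subseteq(\mathbb R^R)^\Omega$, distinguish:

- **Yes:** some $b\in\mathcal L$ has every block $b_\omega$ equal to a standard basis vector.
- **No:** every $b\in\mathcal L$ satisfies $\mathbb E_\omega\|b_\omega\|_\infty\le\eta\,(\mathbb E_\omega\|b_\omega\|_2^2)^{1/2}$.

This is the real case of their reduction (arXiv version, Theorem 3.1 and Lemmas 3.2–3.3), applied to the identity map $\ell_2^R\to\ell_\infty^R$ with their parameters $\tau=\eta/2$ and $\varepsilon=\eta/8$. Its hypotheses hold because $\|b\|_\infty\le\|b\|_4\le\|b\|_2$.

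*Proof of Theorem 4.1.* The strict gap forces $\Sigma\ne0$. By Lemma 5.1 below, we may assume that $\mathcal V$ has rational atoms and probabilities. Put $\sigma=\operatorname{tr}(G\Sigma)>0$, $\tau=\operatorname{gauss}(m,\Sigma)$ and $\varepsilon=(\tau_0-\tau)/3$. Fix matrices $Y_i$ satisfying (2) with $\rho_0<\rho$.

**A local test.** Let $\xi_{i1},\xi_{i2},\dots$ be independent copies of $V_i-m$. For $t\in\mathbb R$ and $b\in\mathbb R^R$, define
$$
\Phi(t,b)=q_0(tm)-\sigma\|b\|^2+\sum_i\mathbb E\,\phi_i\Big(tm+\sum_jb_j\xi_{ij}\Big).
$$
If $m=0$, omit the variable $t$ throughout. Then $\Phi(1,e_j)=\operatorname{val}(\mathcal V)$, and (1) gives
$$
\Phi(t,b)\le C-\|tm-G^{-1}a\|_G^2-\sigma\|b\|^2. \tag{4}
$$
We claim that some $\delta>0$, independent of $R$, satisfies
$$
\|b\|_\infty\le\delta\quad\Longrightarrow\quad\Phi(t,b)\le\tau+\varepsilon. \tag{5}
$$
Otherwise there is a sequence of violations with $\|b\|_\infty\to0$. By (4), a subsequence has $t\to t_*$ and $\|b\|\to s_*$. The $\xi_{ij}$ are bounded, so Lindeberg's theorem shows that $\sum_jb_j\xi_{ij}$ converges in law to $s_*\zeta$. These sums have bounded fourth moments, and $\phi_i$ has quadratic growth. Hence $\Phi(t,b)\to\mathbb EF(t_*m+s_*\zeta)\le\tau$, a contradiction.

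**The global objective.** Apply Lemma 4.2 with $\eta$ so small that $\eta\sqrt{C/\sigma}\le\delta\varepsilon/C$. On $\mathbb R\times\mathcal L$ define
$$
\Psi(t,b)=\mathbb E_\omega\Phi(t,b_\omega).
$$
In the Yes case, $\max\Psi\ge\operatorname{val}(\mathcal V)$.

In the No case, suppose $\Psi(t,b)\ge0$. Then (4) gives $\mathbb E_\omega\|b_\omega\|^2\le C/\sigma$. By Markov's inequality, at most an $\varepsilon/C$ fraction of the blocks have $\|b_\omega\|_\infty>\delta$. Using (4) on these blocks and (5) on the others yields $\max\Psi\le\tau+2\varepsilon$.

Choose rational coordinates $u$ on $\mathbb R\times\mathcal L$. Let $\ell$ index a row $i=i(\ell)$, a block $\omega$ and an outcome of $(\xi_{i1},\dots,\xi_{iR})$. Let $\pi_\ell$ be the probability of that outcome divided by $|\Omega|$, and put $P_\ell u=tm+\sum_jb_{\omega j}\xi_{ij}$. There are $O(|\Omega|)$ indices, and
$$
\Psi(u)=2\hat a^\top u-u^\top\hat Gu+\sum_\ell\pi_\ell\phi_i(P_\ell u),
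$$
where $\hat a^\top u=t\,a^\top m$ and $u^\top\hat Gu=t^2m^\top Gm+\sigma\mathbb E_\omega\|b_\omega\|^2$. The matrix $\hat G$ is positive definite. Since all rows share the same two moments,
$$
\sum_\ell\pi_\ell\|P_\ell u\|_{Y_i}^2=\sum_i\Big[t^2m^\top Y_im+\operatorname{tr}(Y_i\Sigma)\,\mathbb E_\omega\|b_\omega\|^2\Big]\le\rho_0\,u^\top\hat Gu. \tag{6}
$$

**Independent cell intervals.** The maps $P_\ell$ mix coordinates, so $\Psi$ is not yet the objective of an interval table. Give $\mathcal T'$ one column for each coordinate of $u$, with candidate coefficient zero. For each $\ell$, add $p$ columns with candidate $\beta$ and displacement $v_\ell$. Place on them a copy of row $i(\ell)$ with weight $\pi_\ell w_i$. For a constant integer $N$, prescribe the anchor
$$
q_0'(u,v)=2\hat a^\top u-u^\top\hat Gu-N\sum_\ell\pi_\ell\|v_\ell-P_\ell u\|^2 .
$$
Call its data $(G',a')$ and the new candidate $\beta'$.

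Observed rows realize this anchor exactly. Take $\lambda'=1/(2\operatorname{tr}G'^{-1})$ and compute a rational $LDL^\top$ factorization $G'-\lambda'I=\sum_jd_jl_jl_j^\top$. The $d_j$ are positive and the $l_j$ form a basis. Use observed rows $l_j$ with weights $d_j$, and solve $\sum_jd_jy_j'l_j=G'\beta'-a'$ for their responses. All of this takes polynomial time.

**Regret and leverage.** Put $\kappa=\max_i\|Y_i\|_{\rm op}/N$. Choose $N$ so that $\kappa C\le\varepsilon$ and $\rho_0+\kappa<\rho$. Setting $v_\ell=P_\ell u$ gives $H^*(\mathcal T')\ge\max\Psi$. Conversely, for $x\in B_i$ and any $\bar v$,
$$
\min_v\big\{w_i(r_i(x)-x^\top v)^2+N\|v-\bar v\|^2\big\}=\frac{w_i(r_i(x)-x^\top\bar v)^2}{1+w_i\|x\|^2/N}.
$$
The denominator is at most $1+\kappa$. Therefore
$$
\phi_i(v)-N\|v-\bar v\|^2\le\frac{\phi_i(\bar v)+\kappa\,w_i\max_{B_i}r_i^2}{1+\kappa}.
$$
Sum with weights $\pi_\ell$, and use $2\hat a^\top u-u^\top\hat Gu\le a^\top G^{-1}a$. This gives
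$$
H^*(\mathcal T')\le\frac{\max\Psi+\kappa C}{1+\kappa}.
$$
Thus $H^*(\mathcal T')\ge\tau_1$ in the Yes case, and $H^*(\mathcal T')\le\tau+3\varepsilon=\tau_0$ in the No case.

Finally, the triangle inequality, (6) and Cauchy–Schwarz give
$$
\sum_\ell\pi_\ell\|v_\ell\|_{Y_i}^2\le(\rho_0+\kappa)\Big(u^\top\hat Gu+N\sum_\ell\pi_\ell\|v_\ell-P_\ell u\|^2\Big).
$$
The matrices $\pi_\ell Y_i$, placed on their blocks, therefore show that $\mathcal T'\in\mathcal C_k(\rho)$. ∎

For $\gamma<\Gamma_k(\rho)$, some moment solution has $\operatorname{val}>\gamma\operatorname{gauss}$. Choosing $\tau_1>\gamma\tau_0$ proves part 1 of Theorem 3.1.

**Additive error and subdivision.** The lifting preserves the residual energy $\mathcal E$. Unless P = NP, no polynomial-time upper bound therefore has smaller worst-case additive excess than $U^*$ at given $k$, $\rho$ and $\mathcal E$. The reduction is also many-one. Unless NP = coNP, factors below $\Gamma_k(\rho)$ cannot always be certified by efficiently checkable proofs of polynomial size. This includes subdivision trees, however they are found.

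## 5 A Matching Certificate

Write $\hat v=(1,v)$. Along an edge $x(t)$, $t\in[0,1]$, there are symmetric matrices $Q_0,Q_1,Q_2$ with
$$
q_i(x(t);v)=\hat v^\top\big[(1-t)^2Q_0+t(1-t)Q_1+t^2Q_2\big]\hat v .
$$
Our semidefinite program has a matrix $Z$ of order $p+1$ with top-left entry one. It represents $\mathbb E\hat V_i\hat V_i^\top$ and determines $(m,\Sigma)$. Each edge has its own symmetric matrices $N_0,N_1,N_2$, subject to
$$
\begin{pmatrix}N_0&N_1\\N_1&N_2\end{pmatrix}\succeq0,\qquad N_1\succeq0,\qquad \sum_{\text{edges of }B_i}(N_0+2N_1+N_2)=Z\quad\text{for each }i. \tag{7}
$$
The objective is $q_0(m)-\operatorname{tr}(G\Sigma)$, which is linear in $Z$, plus the sum of $\sum_j\langle Q_j,N_j\rangle$ over all edges. A row has at most $k2^{k-1}$ edges.

**Lemma 5.1 (Exact representation).** Every moment solution gives a feasible point with the same moments and value. Conversely, let a feasible point have objective $\nu$ and moments $(m,\Sigma)$. If $\Sigma=0$, then $\nu\le F(m)$. Otherwise, a sequence of rational moment solutions has $\liminf\operatorname{val}\ge\nu$ and Gaussian values tending to $\operatorname{gauss}(m,\Sigma)$.

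Appendix A gives the proof. Write $\Gamma=\Gamma_k(\rho)$. By the lemma and (3), the program has optimum $U^*\le\Gamma H^*$, and every feasible point satisfies $\nu\le\Gamma\operatorname{gauss}(m,\Sigma)$.

**Computing the upper bound.** The gradient of $J_X$ at $\beta$ has degree at most two in each cell. If all its coefficients vanish, return $U=H^*=0$. Otherwise it is nonzero at some completion using only endpoints and midpoints, so $H^*\ge2^{-\mathrm{poly}}$ in the input length.

Each row contributes at most $w_i\max r_i^2$ to the program. A nonnegative objective therefore forces $m^\top Gm+\operatorname{tr}(G\Sigma)\le4C$. Add this constraint with right side $4C+1$. The feasible set is now bounded. It has an explicit strictly feasible point, with $Z=\operatorname{diag}(1,\epsilon I)$ for small $\epsilon$ and $N_0=N_2=2N_1$ proportional to $Z$.

For fixed $\delta>0$, the ellipsoid method (Grötschel et al., 1988) thus returns in polynomial time a number $U\in[U^*,(1+\delta)U^*]$ and a feasible point with $\nu\ge(1-\delta)U^*$.

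**A witness in a random plane.** Let $W(\zeta)$ be the maximum of $F$ on $\operatorname{span}(m,\zeta)$. Then $0\le W\le U^*$ and $\mathbb EW\ge\nu/\Gamma$. Hence $W\ge(1-\delta)\nu/\Gamma$ with probability at least $\delta(1-\delta)/\Gamma$, and $O(\Gamma/\delta)$ samples suffice.

We search each plane with Li's grid at rank two. A maximizer $v_*$ also maximizes the quadratic of its own completion on that plane. Thus $\|v_*\|_G^2\le U$, and throughout the plane
$$
F(v)\ge F(v_*)-(1+\rho)\|v-v_*\|_G^2 .
$$
A grid of $O((1+\rho)\Gamma/\delta)$ points loses at most $\delta U/\Gamma$. The row maximizers at the best grid point form a completion with regret at least $(1-4\delta)U/\Gamma$. Taking $\delta$ small proves part 2 of Theorem 3.1.

## 6 Explicit Bounds on the Threshold

Put $\psi_i(v)=\max_{x\in B_i}w_ir_i(x)x^\top v$ and $\psi(v)=a^\top v+\sum_i\psi_i(v)$. These functions are sublinear. By (2),
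$$
2\psi_i(v)-v^\top Y_iv\le\phi_i(v)\le2\psi_i(v). \tag{8}
$$
Let $\operatorname{lin}(\mathcal V)$ be the value of a moment solution with $2\psi_i$ in place of $\phi_i$.

### 6.1 An Upper Bound Independent of Dimension

**Lemma 6.1 (Gaussian row inequality).** Let $\xi$ be finitely supported and centered, and let $\zeta$ be a centered Gaussian with the same covariance. A row with at most $k$ uncertain cells satisfies
$$
\mathbb E\psi_i(\xi)\le c\,\mathbb E\psi_i(\zeta),\qquad c^2=\min\{k+2,\ 25\pi/2\}.
$$
For $k=1$ one can take $c^2=8/\pi$.

Appendix B gives the proof. The lemma and sublinearity imply
$$
\operatorname{lin}(\mathcal V)\le\big[2\psi(m)-m^\top Gm\big]+\big[2c\,\mathbb E\psi(\zeta)-\operatorname{tr}(G\Sigma)\big].
$$
By (8), $F(v)\ge2\psi(v)-(1+\rho)v^\top Gv$. The choice $(t,s)=(1/(1+\rho),0)$ bounds the first bracket by $(1+\rho)\operatorname{gauss}$. The choice $(t,s)=(0,1/(c(1+\rho)))$ bounds the second by $c^2(1+\rho)\operatorname{gauss}$. Hence
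$$
\operatorname{val}(\mathcal V)\le\operatorname{lin}(\mathcal V)\le(1+c^2)(1+\rho)\operatorname{gauss}(m,\Sigma). \tag{9}
$$
This proves the upper bounds of Theorem 3.2.

### 6.2 Interior Completions Raise the Threshold

Consider one uncertain row of unit weight. Let $\xi$ be centered with covariance $I_p$, and let $\chi$ be standard Gaussian. Put $S=\mathbb E\psi_1(\xi)$ and $S_0=\mathbb E\psi_1(\chi)>0$. Then
$$
\Gamma_k(\rho)\ge(S/S_0)^2\quad\text{for every }\rho>0. \tag{10}
$$
To see this, take $\lambda=1$ and no observed rows, and change the row's weight to $w\downarrow0$. The leverage is $O(w)$. By (8), the solution $V_1=wS\xi/p$ has value at least $(1-O(w))w^2S^2/p$. Its Gaussian value is at most $\max_s(2|s|wS_0-s^2p)=w^2S_0^2/p$.

**One uncertain cell.** Take $x=(\alpha,z)$ with $\alpha=9/20$ and $z\in[-1,1]$. Let $\beta=(0,1)$ and $y=0$. Then $\psi_1$ is the support function of the parabolic arc $(\alpha z,z^2)$. Its convex hull has perimeter
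$$
L=2\alpha+\sqrt{\alpha^2+4}+\frac{\alpha^2}2\operatorname{arsinh}\frac2\alpha=\frac{59}{20}+\frac{81}{400}\ln3<3.173 .
$$
Cauchy's perimeter formula gives $S_0=L/\sqrt{8\pi}$.

Let $z$ take each endpoint with probability $8/25$ and the interior value $0$ with probability $9/25$. The vector $\xi=(5z/4,\ (25z^2-16)/12)$ is centered with identity covariance, and
$$
S\ge\mathbb E[\alpha z\xi_1+z^2\xi_2]=21/25 .
$$
Thus $\Gamma_1(\rho)\ge8\pi(21/25)^2/L^2>1.76$.

**Many uncertain cells.** Take $x=z\in[-1,1]^k$, $\beta=\mathbf 1/k$ and $y=0$. Then $\psi_1(v)=\max_z\bar z\,z^\top v$, where $\bar z$ is the coordinate average. Choose independent signs $z_j$ with mean $1/\sqrt2$, and put $\xi_j=\sqrt2z_j-1$. This gives
$$
S/k\ge\mathbb E[\bar z(\sqrt2-\bar z)]=\tfrac12-\tfrac1{2k}.
$$
For $\tau>0$, the inequality $4\tau AB\le(\tau A+B)^2$ yields
$$
\frac{\psi_1(\chi)}k\le\frac1{4\tau}\Big(\frac1k\sum_j|\chi_j+\tau|\Big)^2 .
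$$
At $\tau=7/8$ we have $\mathbb E|\chi_1+\tau|<1.0853$, so $\limsup_kS_0/k<0.3366$. By (10), $\Gamma_k(\rho)>2.2$ for large $k$.

### 6.3 Linear Growth in the Leverage

Take $p=2$, $\beta=0$ and $\lambda=1/2$. Observed rows $e_1,e_2$ with weights $1/2$ and responses $-2,0$ give $G=I$ and $a=e_1$. Add rows $(1,z)$ and $(z',1)$, with $z,z'\in[-1,1]$, zero responses and weight $w$. The leverage is at most $4w$, and
$$
F(v)=2v_1-\|v\|^2-w(|v_1|-|v_2|)^2 .
$$
The uniform law on $(1,\pm1)/2$ has value $1/2$. For a standard normal $\chi$,
$$
\mathbb EF(t,s\chi)=2t-(1+w)(t^2+s^2)+2w\sqrt{2/\pi}\,|ts|\le2t-(1+w)(1-2/\pi)t^2 .
$$
Letting $w\uparrow\rho/4$ gives $\Gamma_1(\rho)\ge\frac12(1-2/\pi)(1+\rho/4)>\rho/23$. Since $\Gamma_k\ge\Gamma_1$, this completes the proof of Theorem 3.2.

## 7 Related Work and Scope

Zhen et al. (2024) study models that remain nearly optimal on every completion, and Zhu et al. (2024) enclose all possible ridge models. Li (2026) supplies our target, the row geometry, the grid search and the row-edge certificate. Other problems in interval regression are known to be NP-hard (Černý et al., 2013; Hladík and Černý, 2017).

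When $\beta$ vanishes on the uncertain columns, the gradient is affine in the cells. The zero-leverage limit is then Euclidean norm maximization over a zonotope. Its squared-norm threshold is $\pi/2$ (Nesterov, 1998; Briët et al., 2017), and it is W[1]-hard in the dimension (Dewasurendra and Jayawardhana, 2026). Theorem 3.1 covers every candidate and every leverage bound. Section 6.2 shows that the interior worst cases identified by Li strictly increase the threshold.

Our relaxation follows the pattern of the matrix cube theorem (Ben-Tal and Nemirovski, 2002). Gaussian constants also give sharp thresholds in kernel clustering (Khot and Naor, 2013). Raghavendra (2008) turns relaxation gaps for constraint satisfaction into Unique Games hardness, and a proof of the Unique Games Conjecture has since been announced (OpenAI, 2026). We do not use it. Our local test adapts the comparison between basis vectors and Gaussian limits in Guruswami et al. (2016) and Briët et al. (2017).

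The threshold is characterized exactly by (3), but we have no closed form for it. For $k=1$, its limit as $\rho\downarrow0$ lies between $1.76$ and $3.55$. The program is polynomial for fixed $k$ and exponential in $k$. The hard tables use correlated observed rows, with leverage measured against the whole anchor. Individual tables with small residual-energy error can still be certified much more tightly by Li's subspace method.

## Impact Statement

This work is theoretical and reports no experiments. It quantifies the slack that stopping rules based on efficient regret certificates must allow in the worst case.

## A Proof of the Exact Representation

Given a moment solution, choose for each outcome of $V_i$ a maximizing edge and a position $t$ on it. On the event that a given edge is chosen, integrate $\hat V_i\hat V_i^\top$ against $(1-t)^2$, $t(1-t)$ and $t^2$. The resulting matrices satisfy (7) and have the required value.

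**Decomposing a feasible point.** This step is the degree-two case of the matrix moment theorem of Dette and Studden (2002). Diagonalize the positive semidefinite matrices $N_1,N_2$ simultaneously by congruence:
$$
N_1=\sum_lb_lu_lu_l^\top,\qquad N_2=\sum_ld_lu_lu_l^\top,
$$
where the $u_l$ form a basis. The block constraint forces $b_l=0$ when $d_l=0$, and it gives $N_0\succeq\sum_{d_l>0}(b_l^2/d_l)u_lu_l^\top$. For $d_l>0$, put matrix mass $(b_l+d_l)^2u_lu_l^\top/d_l$ at $t=d_l/(b_l+d_l)$. Put the remainder of $N_0$ at $t=0$. These masses reproduce $N_0,N_1,N_2$.

Each row therefore has finitely many pairs $(f_l,x_l)\in\mathbb R^{p+1}\times B_i$ with $\sum_lf_lf_l^\top=Z$. Its objective is $\sum_lf_l^\top Q_i(x_l)f_l$, where $Q_i(x)$ is the matrix of $q_i(x;\cdot)$. If $\Sigma=0$, every $f_l$ is a multiple of $\hat m$, so $\nu\le F(m)$.

**Rational laws.** Suppose $\Sigma\ne0$. Let $Z_{\mathcal P}$ be the moment matrix of the uniform law on $\mathcal P=\{-1,0,1\}^p$. For small rational $\delta$, choose a rational symmetric $Z'$ within $\delta^2$ of $(1-\delta)Z+\delta Z_{\mathcal P}$. Keep its top-left entry equal to one, and keep its mean zero if $m=0$.

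Move each $f_l$ by at most $\delta^2$ to a rational vector $c_l(1,v_l)$ with $c_l\ne0$. Put mass $(1-\delta)c_l^2$ at $v_l$, and spread mass $\delta$ uniformly on $\mathcal P$. The resulting moment matrix differs from $Z'$ by a rational matrix of size $O(\delta^2)$.

The matrices $\hat v\hat v^\top$ with $v\in\mathcal P$ span all symmetric matrices. Rational changes of size $O(\delta^2)$ to the masses on $\mathcal P$ therefore remove the difference and leave those masses positive. All rows now have moment matrix $Z'$, and the value is at least $\nu-O(\delta)$.

By (1), a maximizer in the definition of the Gaussian value satisfies
$$
\|tm-G^{-1}a\|_G^2+s^2\operatorname{tr}(G\Sigma)\le C .
$$
As $\delta\to0$, this keeps $s$ bounded. It also keeps $t$ bounded unless $m=0$, in which case $t$ is irrelevant. Continuity of the expectation on this compact set gives convergence of the Gaussian values. ∎

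## B Proof of the Gaussian Row Inequality

**The bound depending on $k$.** The function $\psi_i$ is the support function of a set $K$ contained in a subspace of dimension at most $d=k+1$. Replacing $K$ by $\Sigma^{1/2}K$, we may assume that $\zeta$ is standard and $\operatorname{Cov}\xi\preceq I$.

Let $A\in K$ be a maximizer for $\xi$. Its covariance has rank at most $d$; write its eigenvalues as $\sigma_1^2,\dots,\sigma_d^2$, padding with zeros. Cauchy–Schwarz along the eigenvectors gives
$$
\mathbb E\psi_i(\xi)=\mathbb E\langle A-\mathbb EA,\xi\rangle\le\sum_j\sigma_j .
$$
For fixed $v$, the standard deviation of $v^\top A$ is at most half the width of $K$ in that direction, namely $(\psi_i(v)+\psi_i(-v))/2$. With $\chi\sim N(0,I_d)$, it follows that
$$
\mathbb E\psi_i(\zeta)\ge\mathbb E\Big(\sum_j\sigma_j^2\chi_j^2\Big)^{1/2}\ge\frac{\mathbb E\|\chi\|}d\sum_j\sigma_j .
$$
The last step uses convexity and permutation symmetry in $\sigma$. Finally, $\mathbb E\|\chi\|\ge d/\sqrt{d+1}$, and $\mathbb E\|\chi\|=\sqrt{\pi/2}$ when $d=2$. These give $c^2=k+2$ and $c^2=8/\pi$.

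**The uniform bound.** In normalized cell coordinates $z$ on a cube,
$$
\psi_i(v)=\max_zf(z),\qquad f(z)=(r+b^\top z)(u_0+u^\top z),
$$
where $u_0$ and the $u_j$ are linear forms in $v$. Every linear form $l$ satisfies
$$
\mathbb E|l(\xi)|\le\sqrt{\pi/2}\;\mathbb E|l(\zeta)|. \tag{11}
$$
This settles the case $b=0$. Otherwise, flip cell signs and rescale the two factors so that $b\ge0$ and $\sum_jb_j=1$. Put
$$
l_j=ru_j+b_ju_0,\qquad n_j=u_j+b_j\sum_hu_h,\qquad \mu=b^\top z .
$$
Since $u^\top z=\sum_j(z_j-\mu/2)n_j$,
$$
f(z)=ru_0+\sum_jz_jl_j+\sum_j(\mu z_j-\mu^2/2)\,n_j .
$$
The coefficients of the $n_j$ lie in $[-3/2,1/2]$. Hence
$$
\psi_i(v)\le ru_0-\tfrac12\sum_jn_j+\|l\|_1+\|n\|_1. \tag{12}
$$
Let $D=\max f-\min f=\psi_i(v)+\psi_i(-v)$. Since $f$ is quadratic, $f(z+h)-f(z-h)=2\nabla f(z)^\top h$. Also $\nabla f(t\mathbf 1)=l+tn$.

Taking $z=0$ gives $2\|l\|_1\le D$. Taking $z=\pm\mathbf 1/2$ and $\|h\|_\infty\le1/2$ gives $\|l\pm n/2\|_1\le D$, so $\|n\|_1\le2D$.

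The linear terms of (12) have mean zero. Applying (11) to the remaining terms gives
$$
\mathbb E\psi_i(\xi)\le\sqrt{\pi/2}\cdot\tfrac52\,\mathbb ED(\zeta)=5\sqrt{\pi/2}\;\mathbb E\psi_i(\zeta).\qquad∎
$$

## C Proof of Row-Edge Optimality

The possible first and second moments of $g_i(x_i)$, for random points $x_i$ on the edges of $B_i$, form a compact convex set. Sion's minimax theorem and Carathéodory's theorem therefore give finitely supported $x_i$ with
$$
U_{\rm edge}=\inf_{(R_i)}\sum_i\mathbb ER_i(g_i(x_i)).
$$
This infimum is a strictly feasible semidefinite program with finite value. Its dual optimum is a joint moment matrix. Realize it by finitely supported random vectors $\eta_i$. Each $\eta_i$ has the first two moments of $g_i(x_i)$, and $V=G^{-1}\sum_i\eta_i$ satisfies $\mathbb EV^\top GV=U_{\rm edge}$.

Regress $V$ on $\eta_i$, writing $V=A_i(\eta_i)+\epsilon_i$. Here $A_i$ is affine, and $\epsilon_i$ is centered and uncorrelated with $\eta_i$. Set $V_i=A_i(g_i(x_i))+\epsilon_i'$, where $\epsilon_i'$ is an independent copy of $\epsilon_i$.

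The pair $(V_i,g_i(x_i))$ has the same first two moments as $(V,\eta_i)$. Thus $\mathcal V=(V_i)$ is a moment solution, and
$$
\operatorname{lin}(\mathcal V)\ge2\sum_i\mathbb E\,g_i(x_i)^\top V_i-\mathbb EV^\top GV=U_{\rm edge}.
$$
Inequality (9) now gives $U_{\rm edge}\le(1+\rho)\min\{k+3,41\}H^*$. By (2) and (8),
$$
\operatorname{val}\big(\mathcal V/(1+\rho)\big)\ge\operatorname{lin}(\mathcal V)/(1+\rho).
$$
Hence also $U_{\rm edge}\le(1+\rho)U^*\le(1+\rho)\Gamma_k(\rho)H^*$. The optimality claim follows from part 1 of Theorem 3.1. ∎
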